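# A Descent Newton Method for Cohypomonotone Variational Inequalities of Arbitrary Modulus, with an Application to Network Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu (1992) studied a descent Newton method for continuously differentiable monotone variational inequalities on compact convex sets. We replace compactness by the existence of a solution. We replace monotonicity by cohypomonotonicity of the sum of the mapping and the normal cone, with an arbitrarily large modulus and in an inner product that need not be known. Given upper bounds on the modulus and on the conditioning of this inner product, a new descent Newton method generates a sequence that converges to a solution. If the Jacobian is Lipschitz continuous, a residual ε is reached after O(ε^{-2/5}) Jacobian evaluations and affine subproblems. The leading term does not depend on the modulus, and it has the order known to be optimal for monotone problems. The subproblems may be nonmonotone and are assumed to be solved exactly. On the same class, deterministic methods that use only values of the mapping have no dimension-free bound.

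**Key words:** Variational inequalities, Newton method, Descent method, Cohypomonotonicity, Complexity, Network equilibrium.

## 1 Introduction

Given a closed convex set $\Omega\subset R^n$ and a continuously differentiable mapping $s$, we look for $v^*\in\Omega$ with

$$s(v^*)^T(v-v^*)\ge 0,\quad\forall v\in\Omega. \tag{1}$$

Let $N_\Omega(v)$ be the normal cone and $|\cdot|$ the Euclidean norm. We call $w$ a *residual* of $v\in\Omega$ if $w\in s(v)+N_\Omega(v)$. The solutions of (1) are the points that admit the residual zero.

Three lines of work bear on the global convergence of Newton's method for (1). The first uses a merit function. Marcotte and Dussault (1987) used the gap function. Taji et al. (1993) used the regularized gap function of Fukushima (1992), under strong monotonicity. Wu (1992, Proposition 3.2) treated monotone $s$ on compact $\Omega$ by increasing the parameter of that function. The proof given there concludes with a convergent subsequence and gives no rate.

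The second line uses proximal regularization (Solodov and Svaiter, 2000; Monteiro and Svaiter, 2012). For monotone $s$ with a Lipschitz Jacobian, it has recently produced the optimal complexity $\varepsilon^{-2/5}$ for a residual $\varepsilon$. H. Zhang et al. (2026) prove a lower bound of this order and attain it up to logarithms. X. Zhang et al. (2026) remove the logarithms, and Jiang and Yoon (2026) treat monotone inclusions.

The third line weakens monotonicity. The problem is *cohypomonotone* with modulus $\rho$ if

$$(w-w')^T(v-v')\ge-\rho|w-w'|^2$$

for all residuals $w$ of $v$ and $w'$ of $v'$. Proximal point methods allow any $\rho$ (Pennanen, 2002; Combettes and Pennanen, 2004), but each step is then itself a nonlinear and possibly nonmonotone problem. Complexity bounds for first-order methods require $\rho L_s<1/2$ (Lee and Kim, 2021; Cai et al., 2024) or $\rho L_s<1$ (Alacaoglu et al., 2024), where $L_s$ is the Lipschitz constant of $s$. Vyas and Bullins (2023) study higher-order methods under a weak Minty condition, also with a restricted parameter. The path search of Ralph (1994) needs no monotonicity, but it relies on invertibility, which excludes degenerate monotone problems.

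We show that the optimal rate for monotone problems holds for every finite $\rho$. To our knowledge this is new. Under the assumptions H1 and H2 of Section 2, which include Wu's hypotheses as a special case, the results are the following.

- The whole sequence of iterates converges to a solution. The set $\Omega$ may be unbounded, and $\nabla s$ need only be continuous.
- Suppose that $\nabla s$ is $L$-Lipschitz and the problem is cohypomonotone in the Euclidean inner product. Then a residual $\varepsilon$ is reached after
$$O\Big(\big(LR^2/\varepsilon\big)^{2/5}+\rho L\,(R+\rho|w^0|)+\log^2\big(2+(|w^0|+R/\rho)/\varepsilon\big)\Big)$$
Jacobian evaluations and affine subproblems. Here $R$ is the initial distance to the solution set and $w^0$ is the initial residual. The method uses an upper bound $\rho>0$ on the modulus, but not $L$, $R$ or $\varepsilon$.
- The inner product may be unknown, provided that a bound on its conditioning is available. The complexity then depends polynomially on that bound.

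As in Wu's algorithm, descent steps alternate with increases of a parameter $\alpha$. The algorithm is nevertheless a different one, since its merit function is the residual of a regularized problem.

Section 2 gives the assumptions and their consequences. Section 3 contains the method and its analysis. Section 4 considers other local models of $s$, Section 5 treats network equilibrium, and Section 6 concludes.

## 2 Preliminaries and results

We write $\Pi$ for the Euclidean projection on $\Omega$, $S$ for the solution set of (1), and $\nabla s(v)d$ for the derivative of $s$ along $d$. A *residual pair* is a pair $(v,w)$ in which $w$ is a residual of $v$. The symbol $\Delta$ denotes the difference between two values of a variable. We make two assumptions.

**H1)** $\Omega$ is closed and convex, $s$ is continuously differentiable on a neighborhood of $\Omega$, and $S\neq\emptyset$.

**H2)** There are $\rho>0$, $\chi\ge1$ and a symmetric matrix $W$ with $I\preceq W\preceq\chi^2I$ such that any two residual pairs satisfy

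$$\Delta w^TW\Delta v\ \ge\ -\rho\,\Delta w^TW\Delta w. \tag{2}$$

The matrix $W$ appears only in the analysis. We put $\langle x,y\rangle=x^TWy$ and $\|x\|=\langle x,x\rangle^{1/2}$, so that $|x|\le\|x\|\le\chi|x|$.

Assumption H2 clearly holds with $W=I$ if $(s+N_\Omega)^{-1}$ is $\rho$-Lipschitz. The next proposition gives conditions on $s$ alone.

**Proposition 2.1** *Let $\Omega=\Omega_1\times\dots\times\Omega_q$ with $q\ge1$, and split $v$ and $s$ accordingly.*

P1) *Suppose that there are fixed weights $\mu_i\in[1,\chi^2]$ with $\sum_i\mu_i\Delta s_i^T\Delta v_i\ge0$ for any two points of $\Omega$. Then H2 holds for every $\rho>0$.*

P2) *Let $b>0$. Suppose that for any two points of $\Omega$ there are weights $\mu_i\ge0$, which may depend on the points, with*

$$\sum_i\mu_i\,\Delta s_i^T\Delta v_i\ \ge\ b\sum_i(\mu_i-1)^2|\Delta v_i|^2. \tag{3}$$

*Then H2 holds with $W=I$ and $\rho=1/(4b)$.*

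**Proof.** The normal cone of each $\Omega_i$ is monotone, so $\Delta w_i^T\Delta v_i\ge\Delta s_i^T\Delta v_i$. For P1, take $W$ block diagonal with blocks $\mu_iI$. For P2,

$$\Delta w^T\Delta v\ \ge\ \sum_i\Big(b(\mu_i-1)^2|\Delta v_i|^2-|\mu_i-1|\,|\Delta v_i|\,|\Delta w_i|\Big)\ \ge\ -\frac{|\Delta w|^2}{4b}.\qquad\square$$

**Remark.** Condition P1 is the nonstrict form of the diagonal condition of Rosen (1965). Condition P2 contains the monotone mappings, for which all $\mu_i=1$. It also contains the uniform P-functions, defined by $\max_i\Delta s_i^T\Delta v_i\ge b|\Delta v|^2$: give weight one to a maximizing block and zero to the others.

Fix a starting point $v^0\in\Omega$. For $\alpha\ge16\rho$, the regularized problem is described by the set

$$\Gamma_\alpha=\{(v,u):\ u=\alpha w+v-v^0,\ \ (v,w)\text{ a residual pair}\}.$$

The following facts are variants of known properties of resolvents (Bauschke et al., 2021).

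**Proposition 2.2** *Assume H1 and H2, and let $16\rho/\alpha\le\gamma\le1$.*

a) *Any two elements of $\Gamma_\alpha$ satisfy*

$$\langle\Delta u,\Delta v\rangle\ge\tfrac78\|\Delta v\|^2-\tfrac\gamma8\|\Delta u\|^2,\qquad\|\Delta v\|\le2\|\Delta u\|. \tag{4}$$

b) *For each $c\in R^n$, exactly one $(v,u)\in\Gamma_\alpha$ has $v+\gamma u=c$. Writing $v=Q(c)$, we have $\|Q(c)-Q(c')\|\le\|c-c'\|$.*

c) *$S$ is closed and convex.*

**Proof.** Since $\alpha\Delta w=\Delta u-\Delta v$, inequality (2) gives

$$\langle\Delta u,\Delta v\rangle\ge\|\Delta v\|^2-\frac{2\rho}{\alpha}\big(\|\Delta u\|^2+\|\Delta v\|^2\big).$$

As $2\rho/\alpha\le\gamma/8\le1/8$, the first inequality in (4) follows. If $\|\Delta v\|>2\|\Delta u\|$, its left side would be below $\frac12\|\Delta v\|^2$ and its right side above this value. This proves a).

For $c=v+\gamma u$, expanding the square and using (4) gives

$$\|\Delta c\|^2\ge\|\Delta v\|^2+\tfrac34\gamma^2\|\Delta u\|^2. \tag{5}$$

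Uniqueness and the Lipschitz bound follow. For existence, the formulas $v=\Pi(z)$, $w=s(v)+z-v$ define a homeomorphism from $R^n$ onto the closed set of residual pairs. The resulting map $z\mapsto c$ is continuous, and it is injective by (5). Its range is open by Brouwer's invariance of domain. The range is also closed, because by (5) a Cauchy sequence of values $c$ comes from a Cauchy sequence of pairs. Hence the range is $R^n$.

Take $\alpha=16\rho$ and $\gamma=1$ in b). Then $v+8\rho w$ ranges over all of $R^n$. By (2), the map $v+8\rho w\mapsto v$ is well defined and nonexpansive in the inner product norm $\|\cdot\|$. Its fixed point set is $S$, which is therefore closed and convex. □

## 3 A globally convergent method

We assume H1 and H2 throughout this section. Let $s_y(x)=s(y)+\nabla s(y)(x-y)$.

A *trial* from $(v,u)\in\Gamma_\alpha$ with step $h\in(0,1]$ begins by setting

$$\gamma=\max\{h,\ 16\rho/\alpha\},\qquad y=\Pi(v-hu),\qquad c=v+(\gamma-h)u. \tag{6}$$

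It then considers the affine variational inequality of finding $v^+\in\Omega$ with

$$\Big[\alpha s_y(v^+)+v^+-v^0+\frac{v^+-c}{\gamma}\Big]^T(x-v^+)\ge0,\quad\forall x\in\Omega. \tag{7}$$

If (7) has no solution, the trial is rejected. Otherwise we take a solution $v^+$ nearest to $y$ in the Euclidean norm and put

$$\delta=\frac{v-hu-v^+}{\gamma},\qquad p=\alpha\big(s(v^+)-s_y(v^+)\big),\qquad u^+=u+\delta+p. \tag{8}$$

Since $u+\delta=(c-v^+)/\gamma$, condition (7) says that $(v^+,u^+)\in\Gamma_\alpha$. The trial is *accepted* if

$$|p|\le\frac{|\delta|}{8\chi}, \tag{9}$$

and rejected otherwise. An accepted trial decreases the merit function $\|u\|^2$.

**Proposition 3.1** *Every accepted trial satisfies*

$$\|u^+\|^2\le\Big(1-\frac h6\Big)\|u\|^2-\frac{\gamma}{3h}\|\delta\|^2. \tag{10}$$

**Proof.** Put $\Delta v=v^+-v=-hu-\gamma\delta$ and $\Delta u=\delta+p$. By (9), $\|p\|\le\|\delta\|/8$, so $\|\Delta u\|\le\frac98\|\delta\|$. Inequality (4) yields

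$$2\langle\Delta u,u\rangle\le\frac\gamma h\Big(\tfrac14\|\Delta u\|^2-2\langle\Delta u,\delta\rangle\Big)-\frac7{4h}\|\Delta v\|^2.$$

We add $\|\Delta u\|^2\le(\gamma/h)\|\Delta u\|^2$ and use $\|\Delta u\|^2-2\langle\Delta u,\delta\rangle=\|p\|^2-\|\delta\|^2$. Since $\frac{81}{256}+\frac1{64}-1\le-\frac23$, we obtain

$$\|u^+\|^2-\|u\|^2\le-\frac{2\gamma}{3h}\|\delta\|^2-\frac7{4h}\|\Delta v\|^2.$$

Finally, $hu=-\Delta v-\gamma\delta$ and $\gamma\le1$ give

$$\frac h6\|u\|^2\le\frac1{3h}\|\Delta v\|^2+\frac{\gamma}{3h}\|\delta\|^2.$$

Adding the last two inequalities proves (10). □

The next proposition gives a condition for acceptance. It does not require (7) to be monotone.

**Proposition 3.2** *A trial is accepted if, for some $r>0$,*

$$\|Q(c)-(v-hu)\|\le\frac r2$$

*and $|s(x)-s_y(x)|\le|x-y|/(8\chi\alpha\gamma)$ on the set $K=\{x\in\Omega:|x-y|\le r\}$.*

**Proof.** A point $x\in\Omega$ solves (7) exactly when it is a fixed point of

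$$\Psi(x)=Q\big(c+\gamma\alpha(s(x)-s_y(x))\big).$$

For $x\in K$ we have $|\Psi(x)-Q(c)|\le\chi\gamma\alpha|s(x)-s_y(x)|\le r/8$. Also $|Q(c)-y|\le r/2$, since $Q(c)\in\Omega$ and $\Pi$ is nonexpansive. Thus the continuous map $\Psi$ sends $K$ into itself, and it has a fixed point by Brouwer's theorem.

The nearest solution $v^+$ therefore lies in $K$. Using $\Pi$ again, $|v^+-y|\le|v^+-v+hu|=\gamma|\delta|$. Hence $|p|\le|\delta|/(8\chi)$. □

**Remark.** For a monotone problem one shortens a step by increasing the proximal coefficient $1/\gamma$. Under H2 this can make the subproblem singular. For this reason $\gamma$ is bounded below in (6), and shorter steps are obtained by moving the center $c$.

We can now state the algorithm.

**DNM (descent Newton method)**

*Initialization*

1. Choose a residual $w^0$ of $v^0$, for instance $s(v^0)$. Set $l=0$, $\alpha=16\rho$, $v=v^0$ and $u=\alpha w^0$.

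*Iteration (stage $l$)*

2. Cut $[0,36]$ into intervals of length $1/(l+1)$ and list them from left to right.
3. While the list is not empty, remove its first interval and make a trial with $h$ equal to the length of that interval.
   - If the trial is accepted, set $(v,u)=(v^+,u^+)$.
   - Otherwise put the two halves of the interval, in order, at the front of the list.
4. Replace $u$ by $2u-(v-v^0)$, $\alpha$ by $2\alpha$, and $l$ by $l+1$.

*End Iteration*

At all times $w=(u-v+v^0)/\alpha$ is a residual of $v$, and step 4 leaves it unchanged. In stage $l$ we have $\alpha=\alpha_l=16\rho\,2^l$ and $\gamma=\max\{h,2^{-l}\}\le1/(l+1)$.

Let $R$ be the Euclidean distance from $v^0$ to $S$. We assume $R>0$, since otherwise $v^0$ is already a solution. Define

$$E_l=\chi\big(4R+16\rho\,4^{-l}|w^0|\big),\qquad\Omega_0=\{x\in\Omega:\ |x-v^0|\le5E_0\}.$$

Let $\omega$ be the modulus of continuity of $\nabla s$ on the compact convex set $\Omega_0$. Then

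$$|s(x)-s_y(x)|\le\omega(|x-y|)\,|x-y|,\quad\forall x,y\in\Omega_0. \tag{11}$$

Since $\omega(r)\to0$ as $r\to0$, we can fix $r_0$ with

$$0<r_0\le E_0,\qquad128\chi\rho\,\omega(r_0)\le1. \tag{12}$$

**Proposition 3.3 (Global Convergence)** *Assume H1 and H2. Every stage of DNM is finite. Throughout stage $l$,*

$$\|u\|\le E_l,\qquad\|v-v^0\|\le3E_l,\qquad\|w\|\le\frac{4E_l}{\alpha_l}=\frac{16\chi R}{\alpha_l}+\frac{4\chi|w^0|}{8^l}. \tag{13}$$

*The accepted trials of stage $l$, indexed by $k$, satisfy*

$$\sum_k\frac{\gamma_k}{h_k}\|\delta_k\|^2\le3E_l^2. \tag{14}$$

*The whole sequence of accepted points lies in $\Omega$ and converges to the solution $v^*$ nearest to $v^0$ in the norm $\|\cdot\|$.*

**Proof.** We have $\|v^*-v^0\|\le\chi R$ and $(v^*,v^*-v^0)\in\Gamma_\alpha$. By (4), every $(v,u)\in\Gamma_\alpha$ satisfies

$$\|v-v^0\|\le2\|u\|+3\chi R. \tag{15}$$

Suppose that stage $l$ starts with $\|u\|\le E_l$, as stage 0 does. By (10) this bound persists during the stage, and (14) holds. The rest of (13) follows from (15).

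In each trial, $|y-v^0|\le|v-v^0|+h|u|\le4E_0$. Proposition 3.2 and (11) therefore show that the trial is accepted whenever

$$8\chi\alpha\gamma\,\omega(r)\le1\quad\text{and}\quad\|Q(c)-(v-hu)\|\le r/2\quad\text{for some }r\in(0,E_0]. \tag{16}$$

Since $v=Q(c+hu)$, we have $\|Q(c)-(v-hu)\|\le2hE_l$. If $h\le\min\{2^{-l},r_0/(4E_l)\}$, then $\alpha\gamma=16\rho$ and (16) holds with $r=r_0$. The bisections thus have bounded depth, and the stage is finite.

The accepted steps sum to 36, so the stage ends with $\|u\|\le e^{-3}E_l\le E_l/16$. By (15), after step 4 we have $\|u\|\le E_l/4+3\chi R=E_{l+1}$. This completes the induction.

It remains to prove convergence. By (13) the iterates are bounded and their residuals tend to zero, so every cluster point is in $S$. Let $d_l$ be the largest $\|\cdot\|$-distance from an iterate of stage $l$ to $S$. Then $d_l\to0$.

Consider an accepted trial of stage $l$, and put $e=v-v^*$ and $e^+=v^+-v^*$. Convexity of $S$ gives $\langle v^*-v^0,x-v^*\rangle\ge0$ for all $x\in S$. Together with (2) and (13), this yields

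$$\langle u^+,e^+\rangle=\alpha\langle w^+,e^+\rangle+\|e^+\|^2+\langle v^*-v^0,e^+\rangle\ \ge\ \|e^+\|^2-2^{-l}E_0^2-E_0d_l.$$

Moreover, $\|e^+-e+hu^+\|=\|h(\delta+p)-\gamma\delta\|\le3\gamma\|\delta\|$ and $\|e^+\|\le4E_0$. From $\|e^+\|^2-\|e\|^2\le2\langle e^+-e,e^+\rangle$ we obtain

$$(1+2h)\|e^+\|^2\le\|e\|^2+2h\big(2^{-l}E_0^2+E_0d_l\big)+24E_0\gamma\|\delta\|.$$

Let $\eta_l$ be the sum of the last two terms over the stage. By (14) and the Cauchy–Schwarz inequality,

$$\sum_k\gamma_k\|\delta_k\|\le\Big(\frac{36}{l+1}\Big)^{1/2}\sqrt3\,E_0,$$

so $\eta_l\to0$. Let $a_l$ be the value of $\|e\|^2$ at the start of stage $l$. Since $\prod_k(1+2h_k)\ge2$, we have $a_{l+1}\le a_l/2+\eta_l$, and so $a_l\to0$. Within the stage, $\|e\|^2\le a_l+\eta_l$. Hence the whole sequence converges to $v^*$. □

To count the trials, we show that a rejection forces $u$ to vary on the rejected interval. The total variation is limited by (14).

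**Proposition 3.4** *Let $m\ge1$ satisfy $8\chi\alpha_l\,\omega(E_lm^{-3/2})\le m$, and put $A=2^{-l/2}E_l/r_0$. Then stage $l$ makes at most $4000\,(l+1+m+A)$ trials.*

**Proof.** Let $n_a$ and $n_r$ be the numbers of accepted and rejected trials. Then $n_a=36(l+1)+n_r$.

Consider a rejected interval $I$ of length $h$, tried from $(v,u)$, with $\gamma$ and $c$ given by (6). The accepted intervals contained in $I$ partition it. Let $V(I)$ be the sum of $\|\delta_k\|$ over these intervals, and let $(\bar v,\bar u)$ be the pair reached at the end of $I$.

Every value $u_k$ taken on $I$, including $\bar u$, is within $\frac98V(I)$ of $u$. Since $\gamma_k\le\gamma$ and $h\le\gamma$,

$$\|\bar v-(v-hu)\|=\Big\|\sum_kh_k(u_k-u)+\sum_k\gamma_k\delta_k\Big\|\le\tfrac{17}8\gamma V(I).$$

Now $\bar v=Q(\bar v+\gamma\bar u)$ and $\bar v+\gamma\bar u-c=\bar v-(v-hu)+\gamma(\bar u-u)$. Therefore $\|Q(c)-\bar v\|\le\frac{26}8\gamma V(I)$, and

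$$\|Q(c)-(v-hu)\|\le6\gamma V(I).$$

As $I$ was rejected, (16) implies

$$V(I)>\frac r{12\gamma}\quad\text{whenever }0<r\le E_0\text{ and }8\chi\alpha_l\gamma\,\omega(r)\le1. \tag{17}$$

The possible lengths form a geometric sequence of ratio 2. Intervals of the same length $h$ have disjoint interiors, so there are at most $36/h$ of them. We count the rejected intervals in three cases.

*Case 1, where $h\ge2^{-l}$ and $h>1/m$.* There are at most $\sum_{h>1/m}36/h\le72m$ such intervals.

*Case 2, where $2^{-l}\le h\le1/m$.* Here $\gamma=h$, and (17) applies with $r=E_lm^{-3/2}$. By (14), the sum of $\|\delta_k\|$ over the stage is at most $\sqrt{3n_a}\,E_l$. Hence at most $12h\,m^{3/2}\sqrt{3n_a}$ intervals of length $h$ are rejected. Summing over $h\le1/m$ gives at most $42\sqrt{mn_a}$.

*Case 3, where $h<2^{-l}$.* Here $\gamma_k=\gamma=2^{-l}$ on $I$, and (17) applies with $r=r_0$. By the Cauchy–Schwarz inequality,

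$$\sum_{k\text{ in }I}\frac{\gamma_k}{h_k}\|\delta_k\|^2\ \ge\ \frac\gamma hV(I)^2\ >\ \frac{r_0^2}{144\gamma h}.$$

By (14), at most $432A^2h$ intervals of length $h$ are rejected. We use this bound for $h\le1/A$ and the bound $36/h$ for $h>1/A$. The total is at most $864A+72A=936A$.

Combining the cases,

$$n_a\le36(l+1)+72m+936A+42\sqrt{mn_a}.$$

Since $42\sqrt{mn_a}\le n_a/2+882m$, we get $n_a\le2000(l+1+m+A)$. As $n_r\le n_a$, the result follows. □

**Proposition 3.5 (Complexity)** *Assume H1 and H2. Let $N(\varepsilon)$ be the number of trials after which every iterate of DNM has $|w|\le\varepsilon$. Then $N(\varepsilon)=o(1/\varepsilon)$ as $\varepsilon\to0$.*

*If $\nabla s$ is $L$-Lipschitz on $\Omega_0$, then for every $\varepsilon>0$,*

$$N(\varepsilon)\le C\left[\Big(\frac{\chi^3LR^2}{\varepsilon}\Big)^{2/5}+\chi^2\rho L\big(R+\rho|w^0|\big)+\log^2\Big(2+\frac{\chi(|w^0|+R/\rho)}{\varepsilon}\Big)\right], \tag{18}$$

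*where $C$ is an absolute constant.*

**Proof.** Let $j$ be the first stage for which both terms in the last expression of (13) are at most $\varepsilon/2$. It suffices to count the trials of the stages $l<j$, and we may assume $j\ge1$. Minimality of $j$ gives

$$\alpha_j\le64\max\big\{\chi R/\varepsilon,\ \rho(\chi|w^0|/\varepsilon)^{1/3}\big\}. \tag{19}$$

In particular, $\sum_{l<j}(l+1)$ is bounded by a multiple of the last term of (18). The quantities $A$ of Proposition 3.4 sum to at most $4E_0/r_0$ over all stages.

For any fixed $\eta>0$, the choice $m=\eta\alpha_l$ is admissible in Proposition 3.4 for all large $l$. These values sum to at most $\eta\alpha_j$. Since $\alpha_j=O(1/\varepsilon)$ and $\eta$ is arbitrary, $N(\varepsilon)=o(1/\varepsilon)$.

Now let $\omega(r)\le Lr$, and put

$$X=\chi^3LR^2/\varepsilon,\qquad Y=\chi^2\rho LR,\qquad Z=\chi^2\rho^2L|w^0|.$$

Take $r_0=\min\{E_0,1/(128\chi\rho L)\}$, with $r_0=E_0$ if $L=0$. Then $E_0/r_0\le1+512Y+2048Z$. In stage $l$ we may take

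$$m_l=1+(8\chi L\alpha_lE_l)^{2/5}=1+\big(32\chi^2LR\,\alpha_l+2048\cdot2^{-l}Z\big)^{2/5}.$$

By (19),

$$\chi^2LR\,\alpha_j\le64\max\{X,(XYZ)^{1/3}\}\le64(X+Y+Z).$$

Summing two geometric series, $\sum_{l<j}m_l$ is at most $j$ plus an absolute multiple of $(X+Y+Z)^{2/5}$. Finally, $(X+Y+Z)^{2/5}\le X^{2/5}+1+Y+Z$, which proves (18). □

**Remark.**

- Under Wu's hypotheses, H1 holds, and H2 holds with $\chi=1$ and any $\rho>0$. Moreover $s(v)^T(v-x)\le w^T(v-x)$ for $x\in\Omega$. Hence Wu's merit function, with parameter $\alpha_1$ and matrix $D(v)\succeq\lambda_DI$ in the notation of that paper, is at most $\alpha_1|w|^2/(2\lambda_D)$.

- H. Zhang et al. (2026, Theorem 3.3) consider monotone problems in high dimension on sets of diameter at most $D$, with $LD^2/\varepsilon\ge2$. They show that every deterministic method querying $s$ and $\nabla s$ at feasible points needs, in the worst case, a constant times $(LD^2/\varepsilon)^{2/5}$ queries. For $\chi=1$, the first term of (18) has this order whatever the value of $\rho$. The second term resembles the bound for damped Newton methods on uniformly nonsingular equations (Polyak and Tremba, 2020).

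- A trial uses one projection, one Jacobian, at most two values of $s$, and one problem (7). If $\Omega=R^n$, then (7) is a linear system. Under P1 it becomes strongly monotone after its blocks are weighted. In general it is nonmonotone, and (18) does not bound the arithmetic cost of solving it.

- Combining an anchor $v^0$ with linearization at an extrapolated point is the mechanism behind the three 2026 papers cited in Section 1. The relation $\Delta v+\gamma\delta+hu=0$ discretizes a regularized Newton flow of the kind studied by Attouch and Svaiter (2011). Proposition 3.1 is related to the decrease of the extragradient residual (Gorbunov et al., 2022). The extension to arbitrary $\rho$ comes from the rule (6) together with Propositions 3.2 and 3.4.

## 4 Other local models

Wu's family contains projection methods as well as Newton's method. Here we ask which local models can replace the linearization in (7).

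**Proposition 4.1** *Assume H1 and H2, except that $s$ need only be continuous. Let the models $s_y$ be continuous on $\Omega$ and satisfy (11) and (12) for some nondecreasing function $\omega$. Then Propositions 3.1–3.4 remain valid.*

*If $\omega(r)=Lr^\theta$ with $L,\theta>0$, then for all sufficiently small $\varepsilon$,*

$$N(\varepsilon)\le C_\theta\big(\chi^{2+\theta}LR^{1+\theta}/\varepsilon\big)^{2/(2+3\theta)},$$

*where $C_\theta$ depends only on $\theta$.*

**Proof.** The earlier proofs use differentiability only through (11) and (12). For all large $l$ we have $E_l\le5\chi R$, so that

$$m=1+\big(8\chi\alpha_lL(5\chi R)^\theta\big)^{2/(2+3\theta)}$$

is admissible in Proposition 3.4. For small $\varepsilon$, (19) gives $\alpha_j\le64\chi R/\varepsilon$. Summing the geometric series gives the stated term. The other contributions are $O(\log^2(1/\varepsilon))$ for fixed data, and they are absorbed when $\varepsilon$ is small. □

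This covers Hölder continuous Jacobians. For integer $\theta$, it covers Taylor models of degree $\theta$ when the derivative of order $\theta$ is Lipschitz.

The projection model $s_y\equiv s(y)$ has $\omega\equiv L_s$, and (12) then requires $\rho L_s$ to be small. Some restriction of this kind is unavoidable. We record the standard argument, which is based on the stagnation of Krylov methods on a cyclic shift.

**Proposition 4.2** *Let $\Omega=R^n$ with $n\ge2k+1$, and consider a deterministic method that uses only values of $s$. There is an affine $s$ with $L_s=1$, satisfying H2 with $W=I$ and $\rho=1$, whose solution has norm one and for which the first $k$ points of the method all have $|s(v)|\ge1$.*

**Proof.** Fix a unit vector $e_1$. When the method queries $v^j$, $1\le j\le k$, choose a unit vector $e_{j+1}$ orthogonal to $e_1,\dots,e_j,v^1,\dots,v^j$. Return the value

$$v^j+\sum_{i\le j}(e_i^Tv^j)(e_{i+1}-e_i)-e_1.$$

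Let $U$ map $e_i$ to $e_{i+1}$ for $i\le k$, map $e_{k+1}$ to $e_1$, and fix the orthogonal complement of these vectors. Since $v^j$ is orthogonal to $e_i$ for $i>j$, all the answers agree with $s(v)=Uv-e_1$.

The matrix $U$ is orthogonal, so $L_s=1$ and (2) holds with $W=I$ and $\rho=1$. The solution is $e_{k+1}$. Finally, $e_1^Ts(v^j)=e_{k+1}^Tv^j-1=-1$. □

## 5 Application to the network equilibrium problem

When flows are recorded separately for each user class or origin–destination (OD) pair, the feasible set is a product and Proposition 2.1 applies. Condition P1 covers costs that become monotone after each class is rescaled. DNM needs a bound on the ratios of the scale factors, but not the factors themselves.

For an example of P2, take three OD pairs, each with unit demand and two routes. Let $v_i\in[0,1]$ be the flow on the first route of pair $i$. This route yields priority to the first route of pair $i-1$, with indices modulo 3. The difference between the two route costs is

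$$s_i(v)=v_i+\kappa v_{i-1}+\varphi_i(v_i),\qquad i=1,2,3,$$

where $\kappa\ge0$ and each $\varphi_i$ is nondecreasing and continuously differentiable.

For $d\ne0$ in $R^3$, some index has $d_i\neq0$ and $d_id_{i-1}\ge0$, because the cycle is odd. By compactness of the unit sphere, there is $b>0$ with

$$\max_i\,d_i(d_i+\kappa d_{i-1})\ge b|d|^2.$$

Thus $s$ is a uniform P-function, and H2 holds for every $\kappa\ge0$.

This example lies outside both the monotone theory and the range $\rho L_s<1$. Let the $\varphi_i$ be constant and $\kappa\ge3$. The Jacobian has eigenvalues with real part $1-\kappa/2<0$, so $s$ is not monotone in any inner product. On the face $v_3=0$, for small $\tau$, there are residual pairs with

$$\Delta v=\tau(1,\,1-\kappa,\,0),\qquad\Delta w=\tau(1,\,1,\,0).$$

Hence the Euclidean modulus is at least $(\kappa-2)/2$, while $L_s=1+\kappa$. Their product is at least 2 and is unbounded in $\kappa$.

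Degenerate costs can be coupled to this example. Add a fourth block $v_4\in\Omega_4$, with $\Omega_4$ a polytope, and give it the cost

$$s_4(v)=g(v_4)+(a^Tv_4+\eta v_1)\,a,$$

where $g$ is monotone and continuously differentiable. Add $\eta\,a^Tv_4$ to $s_1$. Give weight one to the fourth block and to a maximizing block among the first three, and weight zero to the others. With $d=(\Delta v_1,\Delta v_2,\Delta v_3)$, the left side of (3) is at least

$$b|d|^2+(a^T\Delta v_4)^2-2|\eta|\,|d|\,|a^T\Delta v_4|\ \ge\ (b-\eta^2)|d|^2.$$

So P2 holds whenever $\eta^2<b$. The resulting problem need be neither monotone nor uniquely solvable, and Propositions 3.3 and 3.5 apply to it.

Conditions P1 and P2 persist when each $\Omega_i$ is replaced by the convex hull of some of its extreme points. DNM therefore also solves the restricted problems of a simplicial decomposition that keeps separate columns for each block, with the same $\rho$ and $\chi$.

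## 6 Conclusions

We have given a descent Newton method for solvable, continuously differentiable variational inequalities that are cohypomonotone with any finite modulus. Its iterates converge on arbitrary closed convex sets. With a Lipschitz Jacobian, the leading term of its complexity has the optimal order for monotone problems, and the modulus enters only through additive terms.

The analysis assumes exact solutions of the affine subproblems. The constants have not been optimized, and no computational results are reported. We do not know whether the second term of (18) can be improved.

## References

[1] Alacaoglu, A., Kim, D. and Wright, S.J., "Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity", *ICML* (2024).

[2] Attouch, H. and Svaiter, B.F., "A continuous dynamical Newton-like approach to solving monotone inclusions", *SIAM Journal on Control and Optimization* 49, 574–598 (2011).

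[3] Bauschke, H.H., Moursi, W.M. and Wang, X., "Generalized monotone operators and their averaged resolvents", *Mathematical Programming* 189, 55–74 (2021).

[4] Cai, Y., Oikonomou, A. and Zheng, W., "Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion", *ICML* (2024).

[5] Combettes, P.L. and Pennanen, T., "Proximal methods for cohypomonotone operators", *SIAM Journal on Control and Optimization* 43, 731–742 (2004).

[6] Fukushima, M., "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems", *Mathematical Programming* 53, 99–110 (1992).

[7] Gorbunov, E., Loizou, N. and Gidel, G., "Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity", *AISTATS* (2022).

[8] Jiang, R. and Yoon, T., "Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems", arXiv:2609.30212 (2026).

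[9] Lee, S. and Kim, D., "Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems", *NeurIPS* (2021).

[10] Marcotte, P. and Dussault, J.-P., "A note on a globally convergent Newton method for solving monotone variational inequalities", *Operations Research Letters* 6, 35–42 (1987).

[11] Monteiro, R.D.C. and Svaiter, B.F., "Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems", *SIAM Journal on Optimization* 22, 914–935 (2012).

[12] Pennanen, T., "Local convergence of the proximal point algorithm and multiplier methods without monotonicity", *Mathematics of Operations Research* 27, 170–191 (2002).

[13] Polyak, B. and Tremba, A., "New versions of Newton method: step-size choice, convergence domain and under-determined equations", *Optimization Methods and Software* 35, 1272–1303 (2020).

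[14] Ralph, D., "Global convergence of damped Newton's method for nonsmooth equations via the path search", *Mathematics of Operations Research* 19, 352–389 (1994).

[15] Rosen, J.B., "Existence and uniqueness of equilibrium points for concave N-person games", *Econometrica* 33, 520–534 (1965).

[16] Solodov, M.V. and Svaiter, B.F., "A truly globally convergent Newton-type method for the monotone nonlinear complementarity problem", *SIAM Journal on Optimization* 10, 605–625 (2000).

[17] Taji, K., Fukushima, M. and Ibaraki, T., "A globally convergent Newton method for solving strongly monotone variational inequalities", *Mathematical Programming* 58, 369–383 (1993).

[18] Vyas, A. and Bullins, B., "Beyond first-order methods for non-convex non-concave min-max optimization", arXiv preprint (2023).

[19] Wu, J.H., "On descent simplicial decomposition methods for the monotone variational inequality problem with its application to the network equilibrium problem", *Publication* 853, Centre de recherche sur les transports, Université de Montréal (1992).

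[20] Zhang, H., Wu, W., Zhang, C., Fang, C., Li, H. and Lin, Z., "Matching higher-order oracle complexity for smooth monotone variational inequalities", arXiv:2609.13462 (2026).

[21] Zhang, X., Chen, L., Pan, L., Liu, C., Yang, J. and Zhang, J., "Optimal high-order methods for solving monotone variational inequalities", arXiv:2609.23557 (2026).
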